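# A MAJORIZATION-TYPE BIRKHOFF THEOREM FOR SUBSPACE ITERATIONS WITHOUT AN INVARIANT SUBSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative majorization bound of Knyazev and Argentati for subspace iterations requires the transition operator $F$ to leave a subspace and its orthogonal complement invariant. We ask what replaces this bound if $F$ only preserves a quadratic cone, in the sense that $F^HJF\ge cJ$ for an indefinite Hermitian $J$ and some $c>0$. We prove that the hyperbolic angles between any two maximal $J$-positive subspaces contract according to a multiplicative majorization, with a whole vector of factors in place of Birkhoff's single coefficient. If $F^HJF>cJ$, we determine all upper bounds for the new angles in terms of the old ones, and identify the factors with the hyperbolic tangents of half the successive diameters of the image. As applications, we obtain sharp convergence rate bounds for nonstationary iterations with noncommuting cone-preserving operators, and for Riccati iterations with invertible dynamics.

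**Key words.** Majorization, principal angles, hyperbolic angles, subspace iterations, Birkhoff contraction, indefinite inner product, Riccati equation.

## 1. Introduction.

Let an operator $F$ leave both a subspace $\mathcal X$ and $\mathcal X^\perp$ invariant, with restrictions $F_{11}$ and $F_{22}$, where $F_{11}$ is invertible. Knyazev and Argentati [5, Theorem 2.1] prove that if $\dim\mathcal Y=\dim\mathcal X$ and the principal angles satisfy $\Theta(\mathcal Y,\mathcal X)<\pi/2$, then

$$
\log\frac{\tan\Theta(F\mathcal Y,\mathcal X)}{\tan\Theta(\mathcal Y,\mathcal X)}\prec_w\log\big(S(F_{11}^{-1})\,S(F_{22})\big),\tag{1.1}
$$

where $S$ denotes the vector of singular values. Bounds of this type for spectral filters are developed further in [15]. The bound (1.1) says that although a single angle may decrease slowly, many angles cannot do so at once.

The invariance assumption is restrictive, and [5] asks for a practical operator that satisfies it without being a function of the matrix under study. If $F$ changes from step to step, the operators normally have no common invariant subspace. Convergence then means that two runs of the iteration approach each other. This suggests our question: *does (1.1) have a sharp counterpart for the angles between two moving subspaces $F\mathcal Y$ and $F\mathcal Z$, if $F$ merely preserves a cone around $\mathcal X$?*

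Earlier work gives a single contraction constant. For lines in a convex cone, this is Birkhoff's theorem [2], refined by Cohen and Fausti [4, Theorem 2.6] to a contraction of the hyperbolic tangent of a quarter of the Hilbert distance. For subspaces, Neretin [12, section 6.3] and Koufany [6] show that compressions of matrix balls and symmetric cones do not increase any of the hyperbolic angles. For Riccati maps, Bougerol [3] proves contraction in the Riemannian metric. Liverani and Wojtkowski [11] and Lawson and Lim [7] establish Birkhoff's formula for the largest angle, and other invariant metrics are treated in [8, 9]. To our knowledge, a bound for the angles between two subspaces with a full vector of contraction factors has not been available in these settings.

We answer the question affirmatively for operators with $F^HJF\ge cJ$, $c>0$, and maximal $J$-positive subspaces. The quantities that replace the tangents in (1.1) are the hyperbolic tangents of *half* the hyperbolic angles. The factors are ratios of the $J$-singular values of $F$. These go back to Potapov and were used by Wojtkowski [14] to estimate Lyapunov exponents. Our proof works with sums and differences of principal vectors, a device familiar from the half-angle form of Wielandt's inequality for two vectors; cf. [10].

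## 2. Contraction Bounds for Subspace Iterations.

We first prove the contraction bound and its sharpness. We then convert it into a bound for ordinary principal angles and apply it to Riccati iterations. Three auxiliary lemmas, which do not depend on the theorems, are collected in subsection 2.3.

Our space is $\mathbb C^n$ or $\mathbb R^n$; in the real case "unitary" means orthogonal. Singular values $S(M)=[S_1(M),S_2(M),\dots]$ and angles are listed in nonincreasing order. Operations and inequalities on vectors are componentwise, and $D_x$ is the diagonal matrix with diagonal $x$. For nonnegative vectors $x,y,z$ with $z$ nonincreasing, $\log(x/y)\prec_w\log z$ means that

$$
\prod_{i\in\mathcal I}x_i\le z_1\cdots z_{|\mathcal I|}\prod_{i\in\mathcal I}y_i\quad\text{for every index set }\mathcal I ,
$$

so zero components are allowed. For square matrices, the Gelfand–Naimark theorem [1, section III.4] states that $\log(S(LM)/S(M))\prec_w\log S(L)$. The same holds with $ML$ in place of $LM$.

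Let $n_+(H)$ be the number of positive eigenvalues of a Hermitian matrix $H$. We use two standard facts. First, $n_+(M^HHM)\le n_+(H)$ for any rectangular $M$. Second, for $H,K>0$,

$$
S_i^2(H^{1/2}K^{-1/2})\le t\quad\Longleftrightarrow\quad n_+(H-tK)\le i-1.\tag{2.1}
$$

Fix a Hermitian matrix $J$ with $p\ge1$ positive and $q=n-p\ge1$ negative eigenvalues, and put $\ell=\min\{p,q\}$. We call a subspace *positive* if it has dimension $p$ and the form $x^HJx$ is positive definite on it. The main example is $J=P_{\mathcal X}-P_{\mathcal X^\perp}$. Here the positive subspaces are the ranges of $\begin{bmatrix}I\\T\end{bmatrix}$ with $\|T\|<1$. Since $S(T)=\tan\Theta(\mathcal Y,\mathcal X)$, these are the $p$-dimensional subspaces with $\Theta(\mathcal Y,\mathcal X)<\pi/4$.

Let positive subspaces $\mathcal Y,\mathcal Z$ have bases $Y,Z$ with $Y^HJY=Z^HJZ=I$, and let $C=Y^HJZ$. The columns of $Z-YC$ lie in the $J$-orthogonal complement of $\mathcal Y$, which has dimension $q$ and on which $J$ is negative definite. Hence

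$$
C^HC-I=-(Z-YC)^HJ(Z-YC)
$$

is positive semidefinite of rank at most $\ell$. The *hyperbolic angles* (see, e.g., [13]) are defined by

$$
\cosh\Phi(\mathcal Y,\mathcal Z)=[S_1(C),\dots,S_\ell(C)].
$$

The remaining singular values of $C$ equal one. We write

$$
\tau(\mathcal Y,\mathcal Z)=\tanh\frac{\Phi(\mathcal Y,\mathcal Z)}2,\qquad\text{so that}\qquad\tau^2=\frac{\cosh\Phi-1}{\cosh\Phi+1}.
$$

We call $F$ *admissible* if $F^HJF\ge cJ$ for some $c>0$, and *strictly admissible* if $F^HJF-cJ$ is positive definite for some $c>0$. An admissible $F$ may be singular, but it maps positive subspaces to positive subspaces. By Lemma 2.9, the eigenvalues of $J^{-1}F^HJF$ are the squares of numbers $s_1\ge\dots\ge s_n\ge0$ with $s_p>0$, called the *$J$-singular values* of $F$. We set

$$
a=[s_{p+1},\dots,s_{p+\ell}],\qquad b=[s_p^{-1},\dots,s_{p+1-\ell}^{-1}],\qquad\kappa(F)=ab .
$$

These three vectors are nonincreasing, and $\kappa(F)\le1$.

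**Theorem 2.1.** *Let $F$ be admissible, let $\mathcal Y$ and $\mathcal Z$ be positive, and put $\tau=\tau(\mathcal Y,\mathcal Z)$. Then there are $\ell\times\ell$ unitary matrices $U$ and $V$ such that*

$$
\tau(F\mathcal Y,F\mathcal Z)\le S(D_aUD_\tau VD_b).\tag{2.2}
$$

*Consequently,*

$$
\log\frac{\tanh\big(\Phi(F\mathcal Y,F\mathcal Z)/2\big)}{\tanh\big(\Phi(\mathcal Y,\mathcal Z)/2\big)}\prec_w\log\kappa(F)\tag{2.3}
$$

*and*

$$
\log\frac{\Phi(F\mathcal Y,F\mathcal Z)}{\Phi(\mathcal Y,\mathcal Z)}\prec_w\log\kappa(F).\tag{2.4}
$$

*Proof.* Multiplying $F$ by a positive number changes neither side of (2.2), so we assume that $J':=F^HJF\ge J$. Write $\Phi,\Phi'$ for the angles before and after the step, and $\tau'=\tanh(\Phi'/2)$. Let $r\le\ell$ be the number of nonzero components of $\Phi'$. If $r=0$ there is nothing to prove.

The form $J'$ is positive definite on $\mathcal Y$ and on $\mathcal Z$. By the singular value decomposition, there are $n\times r$ matrices $Y$ and $Z$, with columns in $\mathcal Y$ and $\mathcal Z$ respectively, such that

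$$
Y^HJ'Y=Z^HJ'Z=I,\qquad Y^HJ'Z=C':=\operatorname{diag}(\cosh\Phi'_1,\dots,\cosh\Phi'_r).
$$

Put $M_\pm=Y\pm Z$ and define four Hermitian $r\times r$ matrices,

$$
H_0=-M_-^HJ'M_-,\quad H_1=-M_-^HJM_-,\quad H_2=M_+^HJM_+,\quad H_3=M_+^HJ'M_+ .
$$

We have $H_0=2(C'-I)>0$ and $H_3=2(C'+I)$. The inequality $J'\ge J$ gives $H_0\le H_1$ and $H_2\le H_3$. Since $\mathcal Y$ and $\mathcal Z$ are positive,

$$
H_2-H_1=2(Y^HJY+Z^HJZ)>0 .
$$

Thus all four matrices are positive definite, and

$$
\operatorname{diag}(\tau'_1,\dots,\tau'_r)=H_0^{1/2}H_3^{-1/2}=L_1L_2L_3,\qquad L_j=H_{j-1}^{1/2}H_j^{-1/2}.\tag{2.5}
$$

We bound the singular values of the three factors using (2.1). Fix $i\le r$.

For the outer factors, we use the identities

$$
H_0-tH_1=M_-^H(tJ-J')M_-,\qquad tH_2-H_3=M_+^H(tJ-J')M_+ .
$$

By Lemma 2.9, $n_+(tJ-J')\le i-1$ both for $t=a_i^2$ and for $t=b_i^{-2}$. Therefore $S_i(L_1)\le a_i$ and $S_i(L_3)\le b_i$.

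For the middle factor, choose bases $\hat Y,\hat Z$ of $\mathcal Y,\mathcal Z$ with

$$
\hat Y^HJ\hat Y=\hat Z^HJ\hat Z=I,\qquad\hat Y^HJ\hat Z=C=\operatorname{diag}(\cosh\Phi,1,\dots,1).
$$

Write $Y=\hat YE_1$ and $Z=\hat ZE_2$. Then

$$
H_1-tH_2=\begin{bmatrix}E_1\\E_2\end{bmatrix}^H\begin{bmatrix}-(1+t)I&(1-t)C\\(1-t)C&-(1+t)I\end{bmatrix}\begin{bmatrix}E_1\\E_2\end{bmatrix}.
$$

The central matrix has the eigenvalues $-(1+t)\pm(1-t)C_{jj}$. For $0\le t<1$, such an eigenvalue is positive exactly when the sign is plus and $(C_{jj}-1)/(C_{jj}+1)>t$. For $t=\tau_i^2$ this happens at most $i-1$ times. Hence $S_i(L_2)\le\tau_i$.

We pad the factors in (2.5) with zeros to size $\ell\times\ell$. Lemma 2.10 then gives (2.2), and two applications of the Gelfand–Naimark theorem give (2.3).

Finally, (2.3) implies $\tau'_i\le\kappa_1\tau_i\le\tau_i$, so $\Phi'\le\Phi$. The function $\varphi/\tanh(\varphi/2)$ is increasing for $\varphi>0$. Hence $\Phi'_i/\Phi_i\le\tau'_i/\tau_i$ whenever $\Phi_i>0$, and (2.4) follows. □

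The next theorem shows that (2.2) loses nothing.

**Theorem 2.2.** *Let $F$ be strictly admissible. For every nonincreasing $\tau\in[0,1)^\ell$ and all $\ell\times\ell$ unitary $U,V$, there are positive subspaces $\mathcal Y,\mathcal Z$ with $\tau(\mathcal Y,\mathcal Z)=\tau$ for which (2.2) is an equality. In particular, there is such a pair with $\tau(F\mathcal Y,F\mathcal Z)=\kappa(F)\tau$.*

*Proof.* Take $W,\Sigma_1,\Sigma_2$ from Lemma 2.9. For a $q\times p$ matrix $T$ with $\|T\|<1$, let $\mathcal Y_\pm$ be the range of $Y_\pm=W\begin{bmatrix}I\\\pm T\end{bmatrix}$. Then

$$
Y_\pm^HJY_\pm=I-T^HT,\qquad Y_+^HJY_-=I+T^HT .
$$

So $\mathcal Y_\pm$ are positive and $\cosh\Phi(\mathcal Y_+,\mathcal Y_-)=(1+S^2(T))/(1-S^2(T))$, that is,

$$
\tau(\mathcal Y_+,\mathcal Y_-)=S(T).\tag{2.6}
$$

The bases $FY_\pm\Sigma_1^{-1}$ satisfy the same relations with $T$ replaced by $\Sigma_2T\Sigma_1^{-1}$. Hence $\tau(F\mathcal Y_+,F\mathcal Y_-)=S(\Sigma_2T\Sigma_1^{-1})$.

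Now let $T$ contain $UD_\tau V$ in rows $1,\dots,\ell$ and columns $p,p-1,\dots,p+1-\ell$, in this order, and zeros elsewhere. This gives equality in (2.2). The last claim is the case $U=V=I$. □

Thus, for a strictly admissible $F$ and prescribed initial angles, a componentwise nondecreasing function of $\tau(F\mathcal Y,F\mathcal Z)$ has exactly the same maximum as it has on the vectors $S(D_aUD_\tau VD_b)$. Every singular value upper bound for products of matrices therefore transfers to angles. For example, Weyl's inequalities give

$$
\tau_{i+j+k-2}(F\mathcal Y,F\mathcal Z)\le a_ib_j\,\tau_k(\mathcal Y,\mathcal Z),\qquad i+j+k-2\le\ell .
$$

Majorization cannot be replaced by the componentwise bound $\tau(F\mathcal Y,F\mathcal Z)\le\kappa\tau$. To see this, let $\ell=2$, $\kappa_1>\kappa_2>0$, $\tau_1>\tau_2>0$, and let $U=V$ be the transposition. The new second component is $\min\{\kappa_1\tau_2,\kappa_2\tau_1\}>\kappa_2\tau_2$.

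Birkhoff's formula expresses the contraction coefficient through the diameter of the image. All our factors have such a description.

**Corollary 2.3.** *Let $F$ be strictly admissible. Define its successive diameters $\Delta=[\Delta_1,\dots,\Delta_\ell]$ by*

$$
\Delta_1+\dots+\Delta_k=\sup\ \sum_{i=1}^k\Phi_i(F\mathcal Y,F\mathcal Z),\qquad k=1,\dots,\ell,
$$

*where the supremum is over all positive $\mathcal Y,\mathcal Z$. Then $\kappa(F)=\tanh(\Delta/2)$, and*

$$
\sup_{\Phi_k(\mathcal Y,\mathcal Z)>0}\ \prod_{i=1}^k\frac{\Phi_i(F\mathcal Y,F\mathcal Z)}{\Phi_i(\mathcal Y,\mathcal Z)}=\prod_{i=1}^k\tanh\frac{\Delta_i}2,\qquad k=1,\dots,\ell .
$$

*Proof.* Here $\kappa<1$. Since $\tau(\mathcal Y,\mathcal Z)<1$, bound (2.3) gives $\log\tau(F\mathcal Y,F\mathcal Z)\prec_w\log\kappa$. The function $2\operatorname{artanh}e^x$ is increasing and convex for $x<0$ and tends to zero as $x\to-\infty$. It therefore preserves this weak majorization, and

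$$
\Phi(F\mathcal Y,F\mathcal Z)\prec_w2\operatorname{artanh}\kappa .
$$

For $0<t<1$, Theorem 2.2 provides a pair with all angles equal to $2\operatorname{artanh}t$ whose image has the angles $2\operatorname{artanh}(t\kappa)$. Letting $t\to1$ gives $\Delta=2\operatorname{artanh}\kappa$. Letting $t\to0$ shows that the upper bound (2.4) for the last supremum is exact. □

Theorem 2.1 contains (1.1). Let $J=P_{\mathcal X}-P_{\mathcal X^\perp}$ and $F=\operatorname{diag}(F_{11},F_{22})$ with $\|F_{11}^{-1}\|\,\|F_{22}\|\le1$. Then $F$ is admissible, and $a$ and $b$ list the $\ell$ largest singular values of $F_{22}$ and $F_{11}^{-1}$. For the mirror image $\mathcal Z=J\mathcal Y$ we have $F\mathcal Z=JF\mathcal Y$, and $\tau(\mathcal Y,J\mathcal Y)=\tan\Theta(\mathcal Y,\mathcal X)$ by the calculation (2.6). So (2.3) becomes (1.1). The restrictions on the norms and on the angles can be removed by scaling, because (1.1) is homogeneous in $F_{22}$ and in $T$.

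One also has $\tanh\Phi(\mathcal Y,\mathcal X)=\tan\Theta(\mathcal Y,\mathcal X)$, which might suggest (2.3) with full angles. That version is false. For $J=\operatorname{diag}(1,-1)$, $F=\operatorname{diag}(1,\kappa)$ with $0<\kappa<1$, and the lines of slopes $\pm t$, the quantity $\tanh\Phi$ is multiplied by $\kappa(1+t^2)/(1+\kappa^2t^2)>\kappa$.

### 2.1. Convergence Rate Bounds for Principal Angles.

In this subsection $J=P_{\mathcal X}-P_{\mathcal X^\perp}$, and $\Theta$ denotes the vector of the $\ell$ largest principal angles. The subspace $\mathcal X$ only serves as the axis of the cone. Returning to ordinary angles costs no constant.

**Theorem 2.4.** *Let $F_1,\dots,F_m$ be admissible. Let $\mathcal Y_0,\mathcal Z_0$ have dimension $p$, with all their angles to $\mathcal X$ less than $\pi/4$. Put $\mathcal Y_j=F_j\mathcal Y_{j-1}$ and $\mathcal Z_j=F_j\mathcal Z_{j-1}$. Then*

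$$
\log\frac{\tan\big(\Theta(\mathcal Y_m,\mathcal Z_m)/2\big)}{\tau(\mathcal Y_0,\mathcal Z_0)}\prec_w\log\big(\kappa(F_1)\cdots\kappa(F_m)\big).\tag{2.7}
$$

*In particular, $\log\tan\big(\Theta(\mathcal Y_m,\mathcal Z_m)/2\big)\prec_w\log\big(\kappa(F_1)\cdots\kappa(F_m)\big)$.*

*Proof.* For each index set, multiply the $m$ product inequalities given by (2.3). Then apply Lemma 2.11 to $\mathcal Y_m,\mathcal Z_m$. The last claim uses $\tau(\mathcal Y_0,\mathcal Z_0)<1$. □

The bound (2.7) is sharp. Take $\mathcal Z_0=J\mathcal Y_0$, and take diagonal operators $F_j$ with nonincreasing nonnegative diagonals and $T$ as in the proof of Theorem 2.2 with $U=V=I$. All iterates are then mirror pairs, for which Lemma 2.11 is an equality.

If all $F_j$ equal one operator $F$ with a positive invariant subspace, we may take that subspace as $\mathcal Z_0$. Then (2.7) is a convergence rate bound for the usual subspace iteration, without any normality assumption on $F$.

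The factors $\kappa(F)$ can be estimated from the blocks of $F$ with respect to $\mathcal X\oplus\mathcal X^\perp$.

**Lemma 2.5.** *Let $\alpha_1\le\alpha_2\le\cdots$ be the singular values of $F_{11}$ and $\beta_1\ge\beta_2\ge\cdots$ those of $F_{22}$. Assume that $\|F_{12}\|,\|F_{21}\|\le\varepsilon$ and $d:=\alpha_1-\beta_1>2\varepsilon$. Then $F$ is strictly admissible, and*

$$
\kappa_i(F)\le\frac{\beta_i+\eta}{\alpha_i-\eta},\quad i=1,\dots,\ell,\qquad\text{where}\quad\eta=\frac{d-\sqrt{d^2-4\varepsilon^2}}2\le\frac{2\varepsilon^2}d .
$$

*Proof.* Note that $\eta(d-\eta)=\varepsilon^2$ and $2\eta<d$. Let $\beta\ge0$, $\alpha\ge\beta+d$, and $\beta+\eta\le t\le\alpha-\eta$. We claim that for $u,v\ge0$,

$$
\max\{\alpha u-\varepsilon v,0\}^2-(\varepsilon u+\beta v)^2\ge t^2(u^2-v^2),\tag{2.8}
$$

with strict inequality if $t$ is interior to its interval and $(u,v)\ne0$.

If $\alpha u\ge\varepsilon v$, the difference of the two sides is a quadratic form in $(u,v)$. Its trace is $\alpha^2-\beta^2>0$, and its determinant is

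$$
\big[(\alpha-t)(t-\beta)-\varepsilon^2\big]\big[(\alpha+t)(\beta+t)+\varepsilon^2\big].
$$

The determinant is nonnegative because $(\alpha-t)(t-\beta)\ge\eta(d-\eta)$, and it is positive for interior $t$. If $\alpha u<\varepsilon v$, then (2.8) reads $t^2v^2\ge t^2u^2+(\varepsilon u+\beta v)^2$. The right-hand side is nondecreasing in $u$, so this follows from the case $u=\varepsilon v/\alpha$. The claim is proved.

By (2.8) and the triangle inequality, the form $F^HJF-t^2J$ is nonnegative at every vector $(x,y)$ with $\|F_{11}x\|\ge\alpha\|x\|$ and $\|F_{22}y\|\le\beta\|y\|$. Taking $(\alpha,\beta)=(\alpha_1,\beta_1)$ and an interior $t$ proves strict admissibility.

For $(\alpha,\beta)=(\alpha_1,\beta_i)$ or $(\alpha_i,\beta_1)$, the two conditions hold on a subspace of codimension $i-1$. Hence $n_+(t^2J-F^HJF)\le i-1$ for $t=\beta_i+\eta$ and for $t=\alpha_i-\eta$. Formula (2.10) now gives $s_{p+i}\le\beta_i+\eta$ and $s_{p+1-i}\ge\alpha_i-\eta$. □

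For $\varepsilon=0$ we recover the factors $\beta_i/\alpha_i$ of (1.1). Thus the failure of invariance enters our rates only at second order in $\varepsilon$, even if the coupling blocks change arbitrarily from step to step. The shift $\eta$ is attained by $F=\begin{bmatrix}\alpha_1&-\varepsilon\\\varepsilon&\beta_1\end{bmatrix}$.

### 2.2. Convergence Rate Bounds for Riccati Iterations.

The covariance update of the Kalman filter is

$$
R(P)=Q+A(P^{-1}+G)^{-1}A^H ,
$$

where all matrices are $p\times p$, $P>0$, and $G,Q\ge0$. We assume that $A$ is invertible. It is classical that this update is a step of subspace iteration [3, 11]. For $P,P'>0$, let $\delta(P,P')$ be the vector of the absolute values of the logarithms of the eigenvalues of $P^{-1}P'$, in nonincreasing order. Its largest component is the Thompson distance, and its Euclidean norm is the Riemannian distance.

**Theorem 2.6.** *Let $0\le g_1\le\dots\le g_p$ be the eigenvalues of $A^{-1}QA^{-H}G$, and put $\kappa_i=(\sqrt{1+g_i}-\sqrt{g_i})^2$. For $P,P'>0$ write $\delta=\delta(P,P')$ and $\delta'=\delta(R(P),R(P'))$. Then*

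$$
\log\frac{\tanh(\delta'/4)}{\tanh(\delta/4)}\prec_w\log\kappa\qquad\text{and}\qquad\log\frac{\delta'}{\delta}\prec_w\log\kappa .\tag{2.9}
$$

*If $G,Q>0$, then for every nonincreasing $\delta\ge0$ there is a pair $P,P'$ with $\delta(P,P')=\delta$ and $\tanh(\delta'/4)=\kappa\tanh(\delta/4)$.*

*Proof.* Let $J=\begin{bmatrix}0&I\\I&0\end{bmatrix}$, and let $\mathcal Y_P$ be the range of $\begin{bmatrix}I\\P\end{bmatrix}$. Choose $W$ such that $W^HPW=I$ and $W^HP'W=\Lambda$ is diagonal. The bases

$$
Y=\begin{bmatrix}I\\P\end{bmatrix}\frac W{\sqrt2},\qquad Z=\begin{bmatrix}I\\P'\end{bmatrix}W(2\Lambda)^{-1/2}
$$

satisfy $Y^HJY=Z^HJZ=I$ and $Y^HJZ=(\Lambda^{1/2}+\Lambda^{-1/2})/2$. Hence the two subspaces are positive and $\Phi(\mathcal Y_P,\mathcal Y_{P'})=\delta/2$.

Put $\tilde Q=A^{-1}QA^{-H}$ and

$$
F=\begin{bmatrix}A^{-H}&0\\0&A\end{bmatrix}B_1B_2,\qquad B_1=\begin{bmatrix}I&0\\\tilde Q&I\end{bmatrix},\quad B_2=\begin{bmatrix}I&G\\0&I\end{bmatrix}.
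$$

Direct multiplication gives $F\mathcal Y_P=\mathcal Y_{R(P)}$. The first factor of $F$ preserves $J$. The other two satisfy $B_j^HJ=JB_j$ and $B_j^HJB_j=JB_j^2\ge J$. So $F$ is admissible, and $J^{-1}F^HJF=B_2B_1^2B_2$ is similar to

$$
B_1^2B_2^2=\begin{bmatrix}I&2G\\2\tilde Q&I+4\tilde QG\end{bmatrix}.
$$

The characteristic polynomial of this matrix is $\det\big((1-\omega)^2I-4\omega\tilde QG\big)$, with the roots $(\sqrt{1+g_i}\pm\sqrt{g_i})^2$. Therefore $a_i=b_i=\sqrt{1+g_i}-\sqrt{g_i}$, and Theorem 2.1 gives (2.9).

If $G,Q>0$, there is an invertible $K$ with $K^HGK=K^{-1}\tilde QK^{-H}=\Gamma:=\operatorname{diag}(\sqrt{g_i})$. Then

$$
R(KP_0K^H)=AK\big[\Gamma+(P_0^{-1}+\Gamma)^{-1}\big](AK)^H .
$$

The vector $\delta$ is invariant under simultaneous congruences. For diagonal $P_0$, the problem thus splits into $p$ real scalar maps with $A=1$ and $G=Q=\sqrt{g_i}>0$. The corresponding $2\times2$ operators are strictly admissible, with factors $\kappa_i$. Applying Theorem 2.2 to each of them proves the last claim. □

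**Corollary 2.7.** *Consider two Riccati sequences with the same time-dependent data $A_j$, $G_j\ge0$, $Q_j\ge0$, all $A_j$ invertible, and with initial matrices $P_0,P_0'>0$. Let $1\le k\le p$ and $g>0$. Suppose that for every $j$ at most $k-1$ eigenvalues of $A_j^{-1}Q_jA_j^{-H}G_j$ are less than $g$. Then*

$$
\delta_k(P_m,P'_m)\le\big(\sqrt{1+g}-\sqrt g\big)^{2m/k}\ \Big(\prod_{i=1}^k\delta_i(P_0,P_0')\Big)^{1/k}.
$$

*Proof.* By (2.9), each step multiplies the product $\delta_1\cdots\delta_k$ by at most $\kappa_1\cdots\kappa_k\le(\sqrt{1+g}-\sqrt g)^2$. This product is at least $\delta_k^k$. □

For comparison, we state the known sharp result in our notation.

**Theorem 2.8** ([11], [7]). *Let $G,Q>0$. The smallest Lipschitz constant of $R$ in the Thompson distance $\delta_1$ is the hyperbolic tangent of one quarter of the Thompson diameter of the image of $R$.*

This diameter is $\log(1+1/g_1)$, so the constant is our $\kappa_1$. Theorem 2.8 is therefore the first of the inequalities in (2.9). Moreover, (2.9) gives $\delta'\le\kappa_1\delta$ componentwise, and hence contraction by $\kappa_1$ in every symmetric gauge metric.

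The factors $\kappa_2,\dots,\kappa_p$ carry the new information. They matter most when a few directions are poorly observed or receive little noise. If $[g_1,\dots,g_p]=[0,1,\dots,1]$, then $\kappa_1=1$, so it certifies no progress in one step. Yet (2.9) shows that the product of any $k$ components of $\delta$ is multiplied by at most $(\sqrt2-1)^{2(k-1)}<0.172^{\,k-1}$ for $k\ge2$. By Corollary 2.7, all components but the largest then tend to zero geometrically, however the degenerate direction varies in time. No observability or controllability condition over several steps is needed.

### 2.3. Auxiliary Results.

The first lemma is a standard property of $J$-singular values; cf. [14]. We include a proof that covers singular $F$.

**Lemma 2.9.** *Let $J'=F^HJF\ge cJ$ with $c>0$. The eigenvalues of $J^{-1}J'$ are real and can be written as*

$$
s_1^2\ge\dots\ge s_p^2\ge c\ge s_{p+1}^2\ge\dots\ge s_n^2\ge0 .
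$$

*For $i\le\ell$ we have $n_+(tJ-J')\le i-1$ if $t=s_{p+i}^2$ or $t=s_{p+1-i}^2$.*

*If $J'-cJ>0$, then $s_p^2>c>s_{p+1}^2$, and there is an invertible $W$ with*

$$
W^HJW=\operatorname{diag}(I_p,-I_q),\qquad W^HJ'W=\operatorname{diag}(\Sigma_1^2,-\Sigma_2^2),
$$

*where $\Sigma_1=\operatorname{diag}(s_1,\dots,s_p)$ and $\Sigma_2=\operatorname{diag}(s_{p+1},\dots,s_n)$. In this case, for every real $t$,*

$$
n_+(tJ-J')=\#\{j\le p:s_j^2<t\}+\#\{j>p:s_j^2>t\}.\tag{2.10}
$$

*Proof.* The only property of the representation $J'=F^HJF$ that we use is $n_+(J')\le p$.

Suppose first that $J'-cJ>0$. We diagonalize this matrix and $J$ by one congruence, scaled so that $W^HJW=\operatorname{diag}(I_p,-I_q)$. Then

$$
W^HJ'W=\operatorname{diag}(\omega_1,\dots,\omega_p,-\omega_{p+1},\dots,-\omega_n),
$$

with $\omega_j>c$ for $j\le p$ and $\omega_j<c$ for $j>p$. The $\omega_j$ are the eigenvalues of $J^{-1}J'$. They are nonnegative because $n_+(J')\le p$. After ordering them, we obtain the stated diagonal form and (2.10), and (2.10) implies the bounds on $n_+$.

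In general, we replace $J$ by $J-\epsilon I$ and keep $J'$. For small $\epsilon>0$ the inertia is unchanged and $J'-c(J-\epsilon I)>0$. We let $\epsilon\to0$. Eigenvalues are continuous and $n_+$ is lower semicontinuous, so the non-strict claims pass to the limit. □

**Lemma 2.10.** *Let $L_1,L_2,L_3$ be $\ell\times\ell$ matrices with $S(L_j)\le x_j$, and put $D_j=D_{x_j}$. Then $S(L_1L_2L_3)\le S(D_1UD_2VD_3)$ for some unitary $U,V$.*

*Proof.* Multiplying by a contraction on the left or on the right does not increase any singular value. The singular value decompositions of the three factors therefore give

$$
S(L_1L_2L_3)\le S(D_1U\tilde DV_1D_3),
$$

with $U,V_1$ unitary and $\tilde D$ diagonal, $0\le\tilde D\le D_2$.

Every square matrix $M$ equals $W_1M^HW_2$ for some unitary $W_1,W_2$. Applying this to $M=D_1U\tilde D$, we find a unitary $V_2$ with

$$
S(D_1U\tilde DV_1D_3)=S(\tilde DU^HD_1V_2D_3)\le S(D_2U^HD_1V_2D_3).
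$$

Applying it to $M=D_2U^HD_1$ shows that the last vector equals $S(D_1UD_2VD_3)$ for a unitary $V$. □

**Lemma 2.11.** *Let $J=P_{\mathcal X}-P_{\mathcal X^\perp}$, and let $\mathcal Y,\mathcal Z$ be positive. Then*

$$
\tan\frac{\Theta(\mathcal Y,\mathcal Z)}2\le\tanh\frac{\Phi(\mathcal Y,\mathcal Z)}2 ,
$$

*with equality if $\mathcal Z=J\mathcal Y$.*

*Proof.* The claim is equivalent to $\cos\Theta_i\ge1/\cosh\Phi_i$ for all $i\le\ell$. In an orthonormal basis adapted to $\mathcal Z\oplus\mathcal Z^\perp$, write

$$
J=\begin{bmatrix}J_{11}&J_{21}^H\\J_{21}&-N\end{bmatrix},\qquad J_{11}>0 .
$$

The Schur complement $-N-J_{21}J_{11}^{-1}J_{21}^H$ is negative definite by the inertia of $J$. Its inverse is $-N$, because $J^{-1}=J$. Hence $0<N\le I$, and any basis $Z$ of $\mathcal Z$ with $Z^HJZ=I$ satisfies

$$
JZZ^HJ=J+\operatorname{diag}(0,N^{-1}).
$$

We show that for $0<\gamma<1$,

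$$
\gamma^2I-P_{\mathcal Z}\le\gamma\,(\gamma^2JZZ^HJ-J).\tag{2.11}
$$

The right-hand side minus the left-hand side equals

$$
(1-\gamma^2)(I-\gamma J)-\operatorname{diag}(0,\,I-\gamma^3N^{-1}).
$$

The first term is positive definite, with inverse $(I+\gamma J)/(1-\gamma^2)^2$. The Schur complement of its leading block is thus $(1-\gamma^2)^2(I-\gamma N)^{-1}$. So (2.11) holds if this matrix is at least $I-\gamma^3N^{-1}$. This is the case, because every eigenvalue $\nu$ of $N$ satisfies

$$
(1-\gamma^2)^2-(1-\gamma\nu)(1-\gamma^3/\nu)=\gamma(\nu-\gamma)^2/\nu\ge0 .
$$

Now let $Y$ be a basis of $\mathcal Y$ with $Y^HJY=I$. Multiplying (2.11) by $Y^H$ and $Y$ and counting positive eigenvalues, we get

$$
\#\{j:\cos\Theta_j<\gamma\}\le\#\{j:\gamma\cosh\Phi_j>1\}.
$$

For $\gamma<1/\cosh\Phi_i$ the right-hand side is at most $i-1$, so $\cos\Theta_i\ge\gamma$. Letting $\gamma$ increase to $1/\cosh\Phi_i$ proves the inequality.

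Finally, the ranges of $\begin{bmatrix}I\\\pm T\end{bmatrix}$ have $\cos\Theta=(1-S^2(T))/(1+S^2(T))$. Hence $\tan(\Theta/2)=S(T)$, which equals $\tau$ by (2.6). □

## Conclusions.

The multiplicative majorization bound for subspace iterations extends from operators with an invariant splitting to all operators with $F^HJF\ge cJ$, $c>0$. One compares two positive subspaces through half their hyperbolic angles and replaces singular values by $J$-singular values. For strictly admissible operators the result is exact, and Birkhoff's formula is the first of $\ell$ identities relating contraction factors to diameters. The same theorem gives nonasymptotic rates for nonstationary subspace iterations and for Riccati iterations, including cases where Birkhoff's coefficient equals one.

## REFERENCES

[1] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[2] G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc., 85 (1957), pp. 219–227.

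[3] P. Bougerol, *Kalman filtering with random coefficients and contractions*, SIAM J. Control Optim., 31 (1993), pp. 942–959.

[4] S. N. Cohen and E. Fausti, *Hyperbolic contractivity and the Hilbert metric on probability measures*, arXiv:2309.02413.

[5] A. V. Knyazev and M. E. Argentati, *Majorization-type convergence rate bounds of subspace iterations*, manuscript, 2009.

[6] K. Koufany, *Contractions of angles in symmetric cones*, Publ. Res. Inst. Math. Sci., 38 (2002), pp. 227–243.

[7] J. Lawson and Y. Lim, *A Birkhoff contraction formula with applications to Riccati equations*, SIAM J. Control Optim., 46 (2007), pp. 930–951.

[8] H. Lee and Y. Lim, *Invariant metrics, contractions and nonlinear matrix equations*, Nonlinearity, 21 (2008), pp. 857–878.

[9] Y. Lim, *Birkhoff formula for conformal compressions of symmetric cones*, Amer. J. Math., 125 (2003), pp. 167–182.

[10] M. Lin and G. Sinnamon, *The generalized Wielandt inequality in inner product spaces*, arXiv:1201.6294.

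[11] C. Liverani and M. P. Wojtkowski, *Generalization of the Hilbert metric to the space of positive definite matrices*, Pacific J. Math., 166 (1994), pp. 339–355.

[12] Yu. A. Neretin, *Categories of Symmetries and Infinite-Dimensional Groups*, Clarendon Press, Oxford, 1996.

[13] Yu. A. Neretin, *On Jordan angles and triangle inequality in Grassmannian*, arXiv:math/0005059.

[14] M. P. Wojtkowski, *Monotonicity, J-algebra of Potapov and Lyapunov exponents*, in Smooth Ergodic Theory and Its Applications, Proc. Sympos. Pure Math. 69, AMS, Providence, RI, 2001, pp. 499–521.

[15] M. Zhou, M. E. Argentati, A. V. Knyazev, and K. Neymeyr, *Sharp majorization-type cluster robust bounds for block filters and eigensolvers*, SIAM J. Matrix Anal. Appl., 44 (2023).
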